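# The Least Redundancy of a Variable-to-Variable Code with $M$ Phrases, for Almost Every Memoryless or Markov Source

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable-to-variable code cuts its input into phrases and replaces each phrase by a binary codeword. For almost every memoryless source, and almost every first-order Markov source, on a finite alphabet, we show that the least redundancy per letter of such a code with at most $M$ phrases satisfies
$$r(M)\sim \frac{2\pi^3\log 2}{9\sqrt3}\,\frac{H^3}{\omega^2(\log_2M)^3}$$
as $M\to\infty$. Here $H$ is the entropy rate, and $\omega$ is $1$ in the memoryless case and the largest stationary probability in the Markov case. For the same sources we find the limiting distribution of the phrase lengths and rounding errors of optimal codes. The mean phrase length is asymptotic to $(\log_2M)/(3H)$. These results also hold for a family of sources with rational probabilities, but we exhibit a rational source for which even the order of magnitude is different.

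## 1. Introduction

Run-length encoding, studied by Golomb [G2] in 1966, cuts a binary sequence into phrases $0^k1$ and replaces each by a codeword. Gallager and Van Voorhis [G1] identified the best codewords for these phrases. Zaman and Pippenger [Z] showed that, when $1$s are rare, these codewords still exceed the entropy by about $0.029$ bits per run, with a small periodic fluctuation. The loss arises because codeword lengths are integers, while logarithms of probabilities are not. We ask how much of it remains when the phrases are optimized along with the codewords.

A *source* will be a Markov chain on $m\ge2$ letters with transition probabilities $p_{ij}>0$, stationary probabilities $q_j$ and entropy rate $H$ (in bits). It is *memoryless* if $p_{ij}=p_j$. Call two letters *equivalent* if their rows in the transition matrix are equal, and let $\omega$ be the largest stationary probability of an equivalence class. Thus $\omega=1$ for a memoryless source, and $\omega=\max_jq_j$ if the rows are distinct.

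A *code* consists of a finite set of nonempty *phrases*, containing exactly one prefix of each infinite sequence, together with a prefix-free binary codeword for each phrase. Its *redundancy* is the long-run number of output bits per input letter, minus $H$. Let $r(M)$ be the infimum of the redundancies of codes with at most $M$ phrases. Let $\bar r(D)$ be the corresponding infimum for codes with mean phrase length at most $D$.

For memoryless sources, Tunstall's dictionaries [T] have mean phrase length asymptotic to $(\log_2M)/H$, and give $r(M)=O(1/\log M)$. In 1972, Khodak [K1] constructed codes with mean phrase length $D$ and redundancy $O(D^{-5/3})$. Bugeaud, Drmota and Szpankowski [B] made this construction explicit and extended it to Markov sources. They also gave the lower bound $D^{-2m-1-\varepsilon}$ for almost every memoryless source. Merhav [M1] has recently listed the least redundancy for a given size $M$ as an open problem.

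In Sections 2 through 5 we solve this problem asymptotically for *regular* sources, which are defined by the Diophantine conditions (2.3) and (2.4) below. Let $\tau$ be the length of a phrase in the steady state. Let $Y$ be its *excess*: the length of its codeword plus the binary logarithm of its probability given the preceding letter. Define an increasing function $u:[0,1)\to[0,\infty)$ by
$$t=\frac{3\sqrt3}{2\pi}\int_0^{u(t)}\frac{y\,dy}{1+y^3}.\tag{1.1}$$

*Theorem 1.* For every regular source,
$$r(M)\sim \frac{2\pi^3\log 2}{9\sqrt3}\,\frac{H^3}{\omega^2(\log_2M)^3},\tag{1.2}$$
where $2\pi^3\log2/(9\sqrt3)=2.757\ldots\,$. Put $N=(\log_2M)/H$. For any codes with at most $M$ phrases and redundancy asymptotic to $r(M)$, the pair $(\tau/N,\,\omega NY)$ converges in distribution to the law with density
$$\frac1{1+u(t)^3}\qquad\text{on the region}\qquad 0<t<1,\quad |z|\le\frac{\pi u(t)}{\sqrt3},\tag{1.3}$$
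and ${\rm Ex}[\tau]\sim N/3$. Furthermore,
$$\bar r(D)\sim\frac{\log2}{24\,\omega^2D^3}.\tag{1.4}$$

Thus the leading term has no periodic fluctuation. For a regular memoryless source, the phrases of an optimal code are on average one third as long as those of a Tunstall code of the same size.

In Section 6 we give conditions for regularity. Put $\alpha_{ij}=-\log_2p_{ij}$. A *cycle* of length $n\ge1$ is a sequence of letters $i_0,i_1,\ldots,i_n=i_0$, with repetitions allowed. Its *weight* is $\sum_k\alpha_{i_{k-1}i_k}$. Let $\langle x\rangle\in[-1/2,1/2)$ be the residue of $x$ modulo $1$. Let $\delta(h)$ be the maximum of $|\langle h\alpha\rangle|$ over the weights $\alpha$ of cycles of length $1$ or $2$.

*Theorem 2.* The following sources are regular:

(a) every source in which no cycle has integer weight and $\delta(h)\ge ch^{-\lambda}$ for all integers $h\ge1$, with constants $c>0$ and $0<\lambda<1/2$;

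(b) for each $m\ge2$, almost every memoryless source and almost every Markov source, with respect to Lebesgue measure on their parameters;

(c) for every sufficiently large integer $n$, the memoryless source with the seven probabilities $(7n+j)/(49n)$, $-3\le j\le3$.

Some hypothesis is needed. A memoryless source whose probabilities are powers of $2$ has a code with no redundancy. In the other direction, we shall show that the probabilities $3/8,\,1/3,\,1/24,\,1/4$ give $r(M)\ge(\log M)^{-2-o(1)}$ for infinitely many $M$. We also note that [B] states an upper bound $D^{-(m+4)/3+\varepsilon}$ for almost every memoryless source. For $m\ge6$ that statement is incompatible with (1.4).

The idea of choosing phrases whose probabilities are nearly powers of $2$, and balancing errors of opposite signs, is Khodak's. The use of metric Diophantine approximation in this setting appears in [B]. Our method reduces the optimization over all codes to a continuous stopping problem, of the kind that descends from the problem of Cayley and Moser [M3].

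## 2. Phrases and Residues

Throughout, $\log$ is the natural logarithm, and $c$ and $C$ denote positive constants. Let $X_0,X_1,\ldots$ be the source sequence, and put
$$S_n=\sum_{1\le k\le n}\alpha_{X_{k-1}X_k}.$$
A subscript $i$ on $\Pr$ or ${\rm Ex}$ means that $X_0=i$. We shall use the following observation twice. If $n<n'$ and $X_n$ is equivalent to $X_{n'}$, then $S_{n'}-S_n$ is the weight of a cycle of length $n'-n$. This is seen by replacing $X_n$ with $X_{n'}$.

By Kraft's theorem, integers $\ell(w)$ can serve as codeword lengths if and only if $K=\sum_w2^{-\ell(w)}\le1$. Given a code, let $W$ be the first phrase of $X_1X_2\cdots$, let $\tau$ be its length, and let $Y=\ell(W)-S_\tau$. The last letters of successive phrases form a Markov chain. This chain has a unique stationary distribution $\nu$, since every phrase can follow every letter. In the steady state, which is meant unless we say otherwise, both $X_0$ and $X_\tau$ have distribution $\nu$.

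By the ergodic theorem, the number of bits per letter is ${\rm Ex}[\ell(W)]/{\rm Ex}[\tau]$, and $H={\rm Ex}[S_\tau]/{\rm Ex}[\tau]$. Also ${\rm Ex}_i[2^{-Y}]=K$ for every $i$. The redundancy $r$ therefore satisfies
$$r\,{\rm Ex}[\tau]={\rm Ex}[Y]={\rm Ex}[g(Y)]+\frac{1-K}{\log2},\tag{2.1}$$
where
$$g(y)=y+\frac{2^{-y}-1}{\log 2}.$$
We have $g(y)\sim y^2(\log2)/2$ as $y\to0$, and $g(y)\ge c\min\{y^2,1\}$ for all $y$.

We shall need the standard large-deviation bound for finite chains: for each $\varepsilon>0$,
$$\Pr\nolimits_i[\,|S_n-Hn|>\varepsilon n\,]\le Ce^{-cn}.\tag{2.2}$$

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $P_h$ be the matrix with entries $p_{ij}\,e(h\alpha_{ij})$. Let $\|\cdot\|$ denote the largest absolute row sum, so that $\|P_h\|\le1$. The source is *regular* if there is a positive integer $d=d(N)=o(N)$ such that, as $N\to\infty$,
$$N\min\{|\langle\alpha\rangle|:\ \alpha\text{ is the weight of a cycle of length at most }d\}\to\infty\tag{2.3}$$
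and, for every fixed $A>0$,
$$\frac1N\sum_{1\le h\le AN}\|P_h^d\|\;\|(I-P_h)^{-1}\|\to0.\tag{2.4}$$
The existence of the inverses is part of the condition. We assume regularity through Section 5.

Condition (2.4) makes the residues of $S_n$ equidistributed on the scale $1/N$. Precisely, fix a bounded interval $J$ and a constant $C$. We claim that
$$\sum_{n_1<n\le n_2}\Pr\nolimits_i[X_n=j,\ N\langle x+S_n\rangle\in J]=q_j\,|J|\,\frac{n_2-n_1}N+o(1),\tag{2.5}$$
uniformly in the letters $i,j$, the real number $x$, and the integers $d\le n_1\le n_2\le CN$.

We use the following form of the Erdős–Turán inequality (Montgomery [M2, Chapter 1]). If $\theta$ is a finitely supported positive measure on ${\bf R}/{\bf Z}$, $\Gamma$ is an arc, and $L\ge1$ is an integer, then
$$\bigl|\theta(\Gamma)-|\Gamma|\,\hat\theta(0)\bigr|\le\frac{\hat\theta(0)}L+2\Bigl(|\Gamma|+\frac1L\Bigr)\sum_{1\le h\le L}|\hat\theta(h)|.$$
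Take
$$\theta(\Gamma)=\sum_{n_1<n\le n_2}\Pr\nolimits_i[X_n=j,\ x+S_n\in\Gamma \bmod 1].$$
Then $\hat\theta(0)=q_j(n_2-n_1)+O(1)$, and summing a geometric series gives
$$|\hat\theta(h)|=\Bigl|\sum_{n_1<n\le n_2}(P_h^n)_{ij}\Bigr|\le2\,\|P_h^d\|\;\|(I-P_h)^{-1}\|.$$
With $\Gamma=J/N$ and $L=\lfloor AN\rfloor$, the error in (2.5) is at most $C/A+o(1)$. Since $A$ is arbitrary, (2.5) follows.

## 3. An Extremal Problem

Call a pair of random variables $(T,Z)$ *admissible* if it has a density $\varrho$ on $(0,\infty)\times{\bf R}$ satisfying
$$\varrho(t,z)\le s(t),\qquad\text{where } s(t)=\Pr[T>t].\tag{3.1}$$
Such pairs will arise in Section 4 as limits of $(\tau/N,\omega NY)$.

A random variable whose density is at most $y$ has second moment at least $1/(12y^2)$, the extreme case being a uniform distribution centered at $0$. By (3.1), the density of $Z$ is at most $\int_0^\infty s(t)\,dt={\rm Ex}[T]$. Thus every admissible pair satisfies
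$${\rm Ex}[Z^2]\ge\frac1{12\,{\rm Ex}[T]^2}.\tag{3.2}$$

Now put
$$\mu=\frac{4\pi^3}{9\sqrt3},\qquad a(t)=\frac{\pi u(t)}{\sqrt3}.$$
We claim that every admissible pair with $T\le1$ satisfies
$${\rm Ex}[Z^2]\ge\mu\,{\rm Ex}[T],\tag{3.3}$$
with equality if and only if its density is (1.3).

Since $\int_0^\infty y\,dy/(1+y^3)=2\pi/(3\sqrt3)$, equation (1.1) does define $u$ on $[0,1)$. Differentiating it gives
$$(a^2)'=\mu+\tfrac43a^3,\qquad \bigl(\log(1+u^3)\bigr)'=2a.\tag{3.4}$$
Estimating the tail of the integral gives
$$a(t)\le\frac3{2(1-t)},\qquad a(t)\sim\frac3{2(1-t)}\quad\text{as }t\to1.\tag{3.5}$$

To prove (3.3) we may assume that ${\rm Ex}[Z^2]<\infty$. Define
$$\Delta(t)=\int\bigl(z^2-a(t)^2\bigr)\bigl(\varrho(t,z)-s(t)\,{\bf 1}_{|z|\le a(t)}\bigr)\,dz.$$
The integrand is nonnegative by (3.1). Since $\int\varrho\,dz=-s'$ almost everywhere, (3.4) yields
$$\Delta=\int z^2\varrho\,dz+a^2s'+\tfrac43a^3s=\int z^2\varrho\,dz-\mu s+(a^2s)'.$$

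The function $a^2s$ vanishes at $0$, and we next show that it tends to $0$ at $1$. If $s(t)>0$, then the conditional density of $Z$ given $T>t$ is at most $1-t$. Hence, by (3.5),
$$a(t)^2s(t)\le\frac{9\,s(t)}{4(1-t)^2}\le27\,{\rm Ex}[Z^2;\,T>t]\to0.$$
Integrating, we obtain
$${\rm Ex}[Z^2]-\mu\,{\rm Ex}[T]=\int_0^1\Delta(t)\,dt\ge0.$$
Equality forces $\varrho=s\,{\bf 1}_{|z|\le a}$ almost everywhere. Then $s'=-2as$, so $s=1/(1+u^3)$ by (3.4), and the density is (1.3).

Conversely, (3.4) shows that (1.3) is an admissible density with $s=1/(1+u^3)$. For this density,
$${\rm Ex}[Z^2]=\frac23\int_0^1a^3s\,dt=\frac\mu2\int_0^1(1-s)\,dt=\frac\mu2\bigl(1-{\rm Ex}[T]\bigr).$$
This is finite and $\Delta=0$, so equality holds in (3.3). Comparing the two expressions for ${\rm Ex}[Z^2]$, we find that the extremal pair has
$${\rm Ex}[T]=\int_0^1s\,dt=\frac13,\qquad {\rm Ex}[Z^2]=\frac23\int_0^1a^3s\,dt=\frac\mu3.\tag{3.6}$$

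## 4. The Lower Bound

Consider a sequence of codes, with a parameter $N\to\infty$, for which ${\rm Ex}[\tau]=O(N)$ and $r=O(N^{-3})$. By (2.1), ${\rm Ex}[g(Y)]=O(N^{-2})$. The distributions of $(\tau/N,\omega NY)$ are therefore tight. Pass to a subsequence along which they converge to that of a pair $(T,Z)$. By (2.1) and Fatou's lemma,
$$\liminf N^2\,r\,{\rm Ex}[\tau]\ge\frac{\log2}{2\omega^2}\,{\rm Ex}[Z^2].\tag{4.1}$$
We shall show that $(T,Z)$ is admissible.

First, nearly all phrases must end in a single equivalence class. If $i$ and $i'$ are inequivalent, choose $j$ with $\alpha_{ij}\ne\alpha_{i'j}$. For each phrase beginning with $j$, the excesses after $i$ and after $i'$ differ by the same nonzero constant. The corresponding two values of $g$ thus have sum at least $c$. Summing over these phrases gives
$${\rm Ex}[g(Y)]\ge c\min\{\nu_ip_{ij},\ \nu_{i'}p_{i'j}\}.$$
Along a further subsequence there is therefore a class $B$ with $\nu(B)\to1$.

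With probability tending to $1$, both $X_0$ and $X_\tau$ lie in $B$, and then $S_\tau$ is the weight of a cycle of length $\tau$. Since $Y\equiv-S_\tau$ modulo $1$ and $NY$ is tight, (2.3) implies that $\Pr[\tau\le d]\to0$.

Now fix $0\le t<t'$ and a bounded open interval $J$, and put $n_1=\max\{\lfloor tN\rfloor,d\}$. For large $N$, the event
$$n_1<\tau\le t'N,\qquad X_\tau\in B,\qquad\omega NY\in J$$
implies that $\tau>n_1-d$. It also implies that some $n\in(n_1,t'N]$ has $X_n\in B$ and $N\langle S_n\rangle\in-J/\omega$. Condition on the letters up to time $n_1-d$ and apply (2.5). Since $\sum_{j\in B}q_j\le\omega$, the event has probability at most
$$\Pr[\tau>n_1-d]\,(t'-t)\,|J|+o(1).$$

For $t=0$, passing to the limit gives $\Pr[T<t',\,Z\in J]\le t'|J|$, so $T>0$ almost surely. For $t>0$, it gives
$$\Pr[t<T<t',\ Z\in J]\le\Pr[T\ge t]\,(t'-t)\,|J|.$$
Hence $(T,Z)$ has a density, and Lebesgue's differentiation theorem gives (3.1).

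We apply this first to codes with at most $M$ phrases, taking $N=(\log_2M)/H$. At most $M$ strings of length $n$ are proper prefixes of phrases, so
$$\Pr[\tau>n]\le M\,2^{-(H-\varepsilon)n}+\Pr[S_n<(H-\varepsilon)n].$$
For any fixed $\gamma>1$, we may choose $\varepsilon$ so that, by (2.2), this is at most $Ce^{-cn}$ for all $n\ge\gamma N$. Thus $\tau/N$ is uniformly integrable, and any limit $T$ satisfies $T\le1$ and ${\rm Ex}[\tau]/N\to{\rm Ex}[T]$. If $\liminf N^3r$ is finite, we start from a subsequence that attains it. Then (4.1) and (3.3) yield
$$\liminf N^3r\ge\frac{\log2}{2\omega^2}\,\frac{{\rm Ex}[Z^2]}{{\rm Ex}[T]}\ge\frac{\mu\log2}{2\omega^2}.\tag{4.2}$$
This is the lower bound in (1.2).

If $N^3r$ tends to the right-hand side of (4.2), then every subsequential limit gives equality in (3.3), and so has density (1.3). The whole sequence therefore converges to that law, and ${\rm Ex}[\tau]\sim N/3$ by (3.6). The assertions of Theorem 1 about optimal codes will thus follow once (1.2) is proved.

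For codes with mean phrase length at most $D$, take $N=D$. Fatou's lemma gives ${\rm Ex}[T]\le1$. Then (4.1) and (3.2) yield $\liminf D^3r\ge(\log2)/(24\omega^2)$, the lower bound in (1.4).

## 5. The Upper Bound

Fix a class $B$ of stationary probability $\omega$. We design the code under the assumption that $X_0\in B$. All such choices of $X_0$ give the same probabilities and the same $S_n$, and we return to the steady state at the end. The phrases will be given by a bounded stopping time $\tau$. The codeword length will be $S_\tau-\langle S_\tau\rangle$, so that $Y=-\langle S_\tau\rangle$.

We begin with a single block of $\lfloor\varepsilon N\rfloor$ letters, entered from any letter and with any accumulated weight $x$. Call a time $n$ with $d<n\le\varepsilon N$ a *hit* on the interval $J$ if $X_n\in B$ and the *value* $-\omega N\langle x+S_n\rangle$ lies in $J$. Let $V$ count the hits on $J$, and let $V'$ count those on a subinterval $J'$. By (2.5), ${\rm Ex}[V']=\varepsilon|J'|+o(1)$.

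By (2.3), two hits on $J$ are more than $d$ steps apart when $N$ is large. A second application of (2.5), conditioning at the earlier hit, therefore gives ${\rm Ex}\binom V2\le\varepsilon^2|J|^2+o(1)$. The indicator that there is a first hit on $J$, with value in $J'$, lies between $V'-\binom V2$ and $V'$. Thus
$$\varepsilon|J'|-\varepsilon^2|J|^2-o(1)\le\Pr[\text{the first hit on $J$ has value in }J']\le\varepsilon|J'|+o(1),\tag{5.1}$$
uniformly in the entering letter and in $x$.

Next we need a way to end a phrase before a deadline. Define the *cost* of stopping at the letter $j$ with accumulated weight $x$ to be $\langle x\rangle^2$ if $j\in B$, and $1$ otherwise. Let $F(n)$ be the supremum, over entering letters and weights, of the least expected cost of a stopping time bounded by $n$. We claim that
$$F(n)=O(n^{-2}).\tag{5.2}$$
Apply (5.1) with $N=\lfloor n/20\rfloor$, $\varepsilon=1$ and $J'=J=[0,1/2]$. For large $n$, a block contains a hit with probability at least $1/5$, and stopping there costs $O(n^{-2})$. Ten successive blocks use at most $n/2$ letters, and all fail with probability at most $(4/5)^{10}<1/8$. Hence
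$$n^2F(n)\le C+\tfrac12\lceil n/2\rceil^2F(\lceil n/2\rceil)$$
for large $n$. Since $F\le1$, this proves (5.2).

Now let $a$ be any nonnegative continuous function on an interval $[0,t_0]$, and put
$$s(t)=\exp\Bigl(-2\int_0^ta(y)\,dy\Bigr).$$
Suppose that $s_0=s(t_0)\le1/2$, and let $b>0$. We shall construct, for all large $N$, a code with $O(2^{H(t_0+2b)N})$ phrases which in the steady state satisfies
$$\Bigl|\frac{{\rm Ex}[\tau]}N-\int_0^{t_0}s\,dt\Bigr|\le2bs_0\tag{5.3}$$
and
$$N^2\,r\,{\rm Ex}[\tau]\le\frac{\log2}{3\omega^2}\int_0^{t_0}a^3s\,dt+\frac{Cs_0}{b^2}.\tag{5.4}$$
Here $C$ depends only on the source.

Let $k$ be a large integer, let $\varepsilon=t_0/k$, and let $\eta>0$ be a number to be chosen below. For each choice of sign, define a stopping rule with three stages.

1. Read $\lceil\sqrt N\rceil$ letters without stopping. Call this string the *stem*.
2. Read up to $k$ blocks of $\lfloor\varepsilon N\rfloor$ letters. In block $l$, for $0\le l<k$, stop at the first hit on $[\pm\eta-a(l\varepsilon),\ \pm\eta+a(l\varepsilon)]$.
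3. If there has been no hit, stop within $\lfloor bN\rfloor$ further letters, using (5.2).

As an overriding provision, stop as soon as $S_n>H(t_0+2b)N$. Every phrase then has probability at least $c\,2^{-H(t_0+2b)N}$, which gives the bound on the number of phrases. For large $N$ this provision cannot apply within the stem. By (2.2), it applies later with exponentially small probability, so it does not affect the estimates that follow. All these estimates hold conditionally on the stem, uniformly over stems.

By (5.1), the distribution of the value at which a block stops agrees with $\varepsilon$ times Lebesgue measure on its interval, up to $O(\varepsilon^2)+o(1)$ on each subinterval. The same error bound follows for the integrals of $1$, $z$ and $z^2$. Let $N\to\infty$ and then $k\to\infty$. The probability of reaching block $l$ then differs from $s(l\varepsilon)$ by an amount tending uniformly to $0$, and the probability of reaching the third stage tends to $s_0$. Summing over the blocks, we obtain
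$$\begin{aligned}
{\rm Ex}[\text{time spent in stage 2}]/N&\to\int_0^{t_0}s\,dt,\\
{\rm Ex}[\omega NY;\ \text{stop in stage 2}]&\to\pm\eta(1-s_0),\\
{\rm Ex}[(\omega NY)^2;\ \text{stop in stage 2}]&\to\frac23\int_0^{t_0}a^3s\,dt+\eta^2(1-s_0).
\end{aligned}\tag{5.5}$$

The cost is at least $Y^2$. By (5.2) and the Cauchy–Schwarz inequality, there is therefore a constant $C_0$, depending only on the source, such that for large $k$ and $N$,
$$N^2\,{\rm Ex}[\text{cost};\ \text{stop in stage 3}]\le\frac{C_0s_0}{b^2},\qquad{\rm Ex}[\,|\omega NY|;\ \text{stop in stage 3}]\le\frac{C_0s_0}b.\tag{5.6}$$
Choose $\eta=4C_0s_0/b$, and fix $k$ sufficiently large. For large $N$, the rule with the plus sign has ${\rm Ex}[\omega NY]\ge\eta/5$, and the rule with the minus sign has ${\rm Ex}[\omega NY]\le-\eta/5$. Since
$$K={\rm Ex}[2^{-Y}]=1-(\log2)\,{\rm Ex}[Y]+O(N^{-2}),$$
the first rule has $K<1$ and the second has $K>1$.

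Now change from the first rule to the second, one stem at a time. Since $|Y|\le1/2$, each change alters $K$ by at most $\sqrt2$ times the probability of a stem, which is $o(N^{-2})$. Some intermediate rule therefore has
$$0\le1-K=o(N^{-2}).\tag{5.7}$$
This rule defines our code. It inherits the bound on the number of phrases. It also inherits (5.6) and the first and third estimates in (5.5), since these hold for each stem with either sign.

It remains to pass to the steady state. Changing $X_0$ changes the probability of each phrase by a bounded factor, and its excess by a bounded amount. A phrase ending outside $B$ has cost $1$ and does not end at a hit in the second stage. So (5.6) gives
$$1-\nu(B)=\Pr[X_\tau\notin B]\le\frac{Cs_0}{b^2N^2}.$$
The passage to the steady state therefore changes ${\rm Ex}[\tau]$ by $o(N)$, and $N^2{\rm Ex}[g(Y)]$ by at most $Cs_0/b^2$.

The third stage lasts at most $bN$ steps, so (5.3) follows from (5.5). In the second stage, $g(Y)=(1+o(1))Y^2(\log2)/2$, and in the third, $g(Y)=O(Y^2)$. Also $\eta^2\le Cs_0/b^2$. Thus (5.4) follows from (2.1) and (5.5)–(5.7).

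To prove (1.2), take $N=(\log_2M)/H$, the function $a$ of Section 3, $t_0$ close to $1$, and $b=(1-t_0)/3$. Since $t_0+2b<1$, the code has at most $M$ phrases for large $M$. By (3.4) and (3.5), $s_0=O(b^3)$, so the error terms in (5.3) and (5.4) vanish as $t_0\to1$. Using (3.6), we obtain
$$\limsup N^3r(M)\le\frac{\mu\log2}{2\omega^2},$$
which matches (4.2).

To prove (1.4), take $N=D$, $a(t)=1/2$ and $b=1/2$. Then $s(t)=e^{-t}$, and (5.3) gives ${\rm Ex}[\tau]\le D$. Letting $t_0\to\infty$ in (5.3) and (5.4) gives $\limsup D^3\bar r(D)\le(\log2)/(24\omega^2)$. This completes the proof of Theorem 1.

## 6. Regular Sources

We begin with part (a) of Theorem 2. Since no cycle has integer weight, (2.3) holds if $d\to\infty$ sufficiently slowly. We shall show that (2.4) holds whenever $d\to\infty$.

Suppose that $v$ is a complex vector with $\max_j|v_j|=1$, and that each component of $v-P_hv$ has modulus at most $\varepsilon$. Put $z_{ij}=e(h\alpha_{ij})\,v_j\overline{v_i}$. Then $|z_{ij}|\le1$ and
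$$\sum_jp_{ij}\,{\rm Re}\,z_{ij}\ge|v_i|^2-\varepsilon.$$
Taking $i$ with $|v_i|=1$ shows that $|v_j|\ge1-O(\varepsilon)$ for every $j$. Taking arbitrary $i$ then shows that $z_{ij}=1+O(\sqrt\varepsilon)$ for all $i$ and $j$. Multiplying around cycles of length $1$ or $2$ gives $\delta(h)=O(\sqrt\varepsilon)$. Hence $I-P_h$ is invertible, and
$$\|(I-P_h)^{-1}\|=O\bigl(\delta(h)^{-2}\bigr).\tag{6.1}$$

We have $\delta(h-h')\le\delta(h)+\delta(h')$. The integers with $\delta(h)\le y$ are therefore at least $(c/(2y))^{1/\lambda}$ apart. Since $0$ is among them, only $O(Ny^{1/\lambda})$ of them lie in $[1,AN]$. Summing over dyadic ranges of $\delta(h)$, we see that they contribute $O(y^{1/\lambda-2})$ to (2.4). This tends to $0$ with $y$. On the remaining terms (6.1) is $O(y^{-2})$, so it suffices to prove that
$$\sum_{1\le h\le AN}\|P_h^d\|=o(N).\tag{6.2}$$

At least one of the numbers $\beta_{ij}=\alpha_{ij}+\alpha_{ji}-2\alpha_{ii}$ is irrational. Otherwise they would have a common denominator $Q$. Since $\beta_{1j}-\beta_{j1}=2(\alpha_{jj}-\alpha_{11})$, we would then have $\delta(2Qh)=O(|\langle h\alpha_{11}\rangle|)$. By Dirichlet's theorem this is $O(1/h)$ infinitely often, contrary to hypothesis.

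Choose $i,j$ with $\beta=\beta_{ij}$ irrational. From any letter, the continuations $iii$ and $iji$ have the same endpoint, and their weights differ by $\beta$. The partial cancellation of these two terms in each row gives
$$\|P_h^3\|\le1-c\langle h\beta\rangle^2.$$
Since $h\beta$ is uniformly distributed modulo $1$ and $d\to\infty$, (6.2) follows. This proves (a).

For (b), we use a theorem of Kleinbock and Margulis [K2]. Suppose that $y_1,y_2,y_3$ are real analytic functions on a connected open subset of a Euclidean space, and that $1,y_1,y_2,y_3$ are linearly independent over ${\bf R}$. Then at almost every point, for every $\lambda>1/3$, we have $\max_k|\langle hy_k\rangle|\ge h^{-\lambda}$ for all large $h$.

For Markov sources take $\alpha_{11}$, $\alpha_{22}$ and $\alpha_{12}+\alpha_{21}$. For memoryless sources with $m\ge3$, write $\alpha_j=-\log_2p_j$ and take $\alpha_1,\alpha_2,\alpha_3$. In both cases, each function can be made to tend to infinity while the other two remain bounded, which gives the independence. The probability of a cycle is a nonconstant polynomial in the parameters, so almost everywhere no cycle has integer weight. In particular $\delta(h)>0$ for all $h\ge1$, and (a) applies.

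There remains the binary memoryless source, the setting of run-length encoding. Here Dirichlet's theorem rules out the hypothesis of (a), and we verify regularity directly. We may restrict $p_1$ to a compact subinterval of $(0,1)$.

The weights of cycles of length $n$ are the $n+1$ numbers $k\alpha_1+(n-k)\alpha_2$. As a function of $p_1$, each is $O(n)$ and has second derivative at least $1$. It is therefore within $\varepsilon$ of an integer on a set of measure $O(n\sqrt\varepsilon)$. Take $\varepsilon=n^{-8}$ and apply the Borel–Cantelli lemma. Almost everywhere, all these weights are at distance at least $cn^{-8}$ from the integers. Thus (2.3) holds with $d=\lfloor N^{1/9}\rfloor$.

Put $\varphi=\varphi(h)=p_1e(h\alpha_1)+p_2e(h\alpha_2)$. Since $P_h^2=\varphi P_h$, we have
$$\|P_h^d\|=|\varphi|^{d-1},\qquad\|(I-P_h)^{-1}\|\le\frac3{|1-\varphi|}.$$
For large $N$ we have $d-1\ge(AN)^{1/10}$. By Kronecker's lemma, (2.4) will therefore follow if almost everywhere
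$$\sum_{h\ge1}\frac{|\varphi(h)|^{h^{1/10}}}{h\,|1-\varphi(h)|}<\infty.\tag{6.3}$$

We need a bound on rational points near a curve (Huang [H, Theorem 4]; see also Vaughan and Velani [V]). Suppose that $f''$ is continuous and nonzero on a compact interval $J$, and that $y\ge Q^{-2/3}$. Then the number of integer pairs $(k,h)$ with
$$1\le h\le Q,\qquad k/h\in J,\qquad|\langle hf(k/h)\rangle|<y$$
is $O(yQ^2)$.

Use $x=\alpha_1$ as the parameter. Then $\alpha_2=f(x)=-\log_2(1-2^{-x})$, with $f'=-p_1/p_2$ and $f''>0$. Choose $x$ uniformly from its interval and, independently, an integer $h$ uniformly from $(Q,2Q]$, where $Q$ is large.

Suppose that $|1-\varphi|\le t$, where $1/(2Q)\le t\le1$. Write $h\alpha_j=k_j+\theta_j$ with $\theta_j=\langle h\alpha_j\rangle$. The real part of $1-\varphi$ shows that $\theta_j=O(\sqrt t)$. The imaginary part then shows that $p_1\theta_1+p_2\theta_2=O(t)$. By Taylor's theorem,
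$$hf(k_1/h)=k_2+\theta_2+\frac{p_1}{p_2}\theta_1+O(t)=k_2+O(t).$$
Apply the counting bound on a slightly larger interval, with $y=Ct^{2/3}$. There are $O(t^{2/3}Q^2)$ possible pairs $(k_1,h)$, and each confines $x$ to an interval of length $O(\sqrt t/Q)$. Hence
$$\Pr[\,|1-\varphi|\le t\,]=O(t^{7/6}).$$
It follows that $U=\min\{h,\,1/|1-\varphi|\}$ satisfies ${\rm Ex}[U^{8/7}]=O(1)$.

On the other hand,
$$|\varphi|^2=1-4p_1p_2\sin^2\bigl(\pi h(x-f(x))\bigr),$$
and $h(x-f(x))$ has a bounded density modulo $1$, uniformly in $h$. Thus ${\rm Ex}[\,|\varphi|^{8h^{1/10}}]=O(Q^{-1/20})$. Hölder's inequality gives
$${\rm Ex}\bigl[\,|\varphi|^{h^{1/10}}\,U\bigr]=O(Q^{-1/160}).$$
Summing as $Q$ runs over the powers of $2$, we find that $\sum_h|\varphi|^{h^{1/10}}U/h$ converges almost everywhere. A term with $|1-\varphi|\le1/h$ is at least $(1-1/h)^{h^{1/10}}$, which tends to $1$, so there are only finitely many such terms. Since $\varphi(h)\ne1$ when $x$ is irrational, (6.3) follows. This proves (b).

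For (c), each of the seven probabilities has denominator divisible by $7$ in lowest terms. Hence no cycle has integer weight. For $j=\pm1,\pm2,\pm3$, put
$$\xi_j=\log\Bigl(1+\frac j{7n}\Bigr)=(\alpha_0-\alpha_j)\log2.$$
We apply the theorem of Chudnovsky and Chudnovsky [C] on linear forms in values of $G$-functions to the six functions $\log(1+jz)$, which together with $1$ are linearly independent over ${\bf Q}(z)$. It states that, for each $\varepsilon>0$ and each sufficiently large $n$, there is $c>0$ such that
$$\Bigl|\sum_jx_j\xi_j\Bigr|\ge cX^{-6-\varepsilon}$$
for all integers $x_j$ with $X=\max_j|x_j|\ge1$. We take $\varepsilon=1/4$.

Given $h$, choose integers $b_j=O(h)$ with $|h\xi_j/\log2-b_j|\le2\delta(h)$. By the pigeonhole principle, the equation $\sum_jx_jb_j=0$ has a nonzero integer solution with $X=O(h^{1/5})$. For this solution, $|\sum_jx_j\xi_j|=O(X\delta(h)/h)$. Comparing the two bounds gives $\delta(h)\ge ch^{-9/20}$, so (a) applies. This completes the proof of Theorem 2.

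We end with the exceptional source of Section 1, whose probabilities are $3/8,\,1/3,\,1/24,\,1/4$. For this source $S_n\equiv R_n\log_23$ modulo $1$, where $R_n$ is a random walk with steps $-1,0,1$ of probabilities $3/8,\,1/4,\,3/8$. By Wald's identity, every code has ${\rm Ex}[R_\tau^2]=\frac34{\rm Ex}[\tau]$.

Let $Q$ be the denominator of a convergent of $\log_23$, so that $|\langle k\log_23\rangle|\ge1/(2Q)$ for $0<|k|<Q$. Then $g(Y)\ge cR_\tau^2/Q^4$ whenever $|R_\tau|<Q$.

Take $L=\lfloor Q^2/(\log Q)^2\rfloor$, and consider any code with at most $M=2^L$ phrases. We have $|R_\tau|\le\tau$ and $\Pr[\tau>n]\le2^{L-n}$. With Hoeffding's inequality, these give
$${\rm Ex}[R_\tau^2;\,|R_\tau|\ge Q]\le{\rm Ex}[\tau^2;\,\tau>2L]+2(2L)^3e^{-Q^2/(4L)}=o(1).$$
Since ${\rm Ex}[\tau]\ge1$, equation (2.1) now yields $r\ge cQ^{-4}$. Thus for this source,
$$r(M)\ge\frac c{(\log M)^2(\log\log M)^4}$$
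for infinitely many $M$.
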